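# On the size of near-ideal attack networks and convergence of adversarial training without regularity of the attack

Claude

*Autonomous unpublished manuscript*

## Abstract

When adversarial perturbations are produced by a neural network, adversarial training becomes a game between two networks. Haldar and Song proved convergence rates for this game, assuming that the ideal attack is piece-wise Hölder and satisfies a growth condition. We remove both assumptions. For $\beta$-Hölder models in dimension $D$ and $\ell_p$ attacks of fixed strength, we show that $\epsilon^{-r}$ parameters are necessary and sufficient, up to logarithms, to come within $\epsilon$ of the loss of the ideal attack. Here $r=1/\beta+(D-1)/\max(\beta,q)$, with $q=\min(p,2)$ for finite $p$ and $q=1$ for $p=\infty$. If the inputs have a bounded density, the bound for $\beta=1$ holds for every bounded continuous model.

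For squared or cross-entropy loss, any data distribution, and an attacker with $W$ parameters, we then bound the defender's excess adversarial risk by $n^{-2/(2+r)}+n^{-1/r}+W^{-1/r}$. The worst-case suboptimality of the trained attacker is $W^{-1/r}+W/n+n^{-\beta/D}$ for $W\le n$, with a matching lower bound. Both statements hold up to logarithms.

## 1 Introduction

Small perturbations of the input can ruin the predictions of an accurate neural network. The usual remedy is to train against perturbations found by projected gradient steps [15]. One can instead train a second network to output the perturbation [5, 22]. Such an attack costs one forward pass, but it is only as strong as its architecture allows, and a model trained against a weak attacker need not be robust.

Haldar and Song [9] analysed this game, building on Metzger [16]. Their main theorem (Theorem 4.1 there) bounds both the defender's excess risk and the attacker's suboptimality by
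$$o_{\mathbb P}\big(n^{-2/(2+\bar r)}\big)\qquad\text{for any }\ \bar r>\max\{d^*/\omega^*,\ \bar d^*/\bar\omega^*\}.\tag{1}$$
Here $(\bar d^*,\bar\omega^*)$ are the dimension and smoothness of the robust model, and $(d^*,\omega^*)$ are those of the ideal attack. They assume that the robust model is Hölder and all ideal attacks are piece-wise Hölder (A0), and that the loss is Lipschitz in both players (A1). They also impose variance and growth conditions on the defender (A2) and on the attacker (A3).

The conditions on the attack are the restrictive ones. The ideal attack is the global maximizer of a non-concave function, and its regularity is hard to control. Moreover, A3 degenerates when $\omega^*>1/2$, as we explain in Section 4.

Most other statistical work takes the inner maximum exactly. Liu, Jiao, Wang and Huang [14] obtain excess adversarial risk $n^{-\beta/(2D+3\beta)}$, up to logarithms, for Lipschitz losses and norm-constrained networks. The main minimax rates in [17, 18, 23] compare with the clean regression function or Bayes rule, so they contain a term that does not vanish at fixed attack strength. These results do not address how large an attack network must be.

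We work with the following networks.

**Definition 1.1 (Deep neural networks).** Let $\sigma(t)=\max(t,0)$ and fix a sufficiently large constant $c_0$. A *network of size $W$* is a map
$$x\mapsto A^{(L)}\sigma\big(\cdots\sigma(A^{(1)}x+b^{(1)})\cdots\big)+b^{(L)}$$
with depth $L\le\log^{c_0}W$, width at most $W$, and at most $W$ non-zero parameters, each bounded in absolute value by $W^{c_0}$.

### 1.1 Contribution

We approximate the loss attained by the ideal attack, rather than the attack itself. This gives three results.

1. We determine the optimal size of an attack network for every $p\in[1,\infty]$ and $\beta\ge1$ (Theorem 3.1). Under a bounded density, the required size can be bounded independently of the size and Lipschitz constant of the defender.
2. We prove convergence rates with no assumption on the ideal attack. For defenders close to a Hölder class, A2 is not needed either (Theorem 4.1). For ordinary network defenders under A2, the exponent $d^*/\omega^*$ disappears from the defender's rate (Theorem 4.2). Under a bounded density, a small change to the attacker's objective removes it from the attacker's rate too (Corollary 4.3).
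3. We prove lower bounds (Theorem 4.4). Every term of the attacker's rate is necessary, as is the defender's dependence on $W$. The defender's rate is minimax optimal for squared loss when $p\in\{1,\infty\}$ and $\beta\ge D/2$.

### 1.2 Problem definition / Notation

Let $D\ge2$, $\mathcal X=[0,1]^D$, and $\mathcal Z=(x,y)\sim P$ on $\mathcal X\times\mathcal Y$. Fix $p\in[1,\infty]$ and $\delta\in(0,1]$. Write $\|\cdot\|$ for the $\ell_p$ norm, $|\cdot|$ for the Euclidean norm, and $K=\{u:\|u\|\le\delta\}$.

A *model* is a continuous map $f:\mathbb R^D\to[-M,M]^k$, where $M\ge1$. Networks used as models are clipped to this range. Distances between models are uniform distances on $\Omega=[-1,2]^D$. The Hölder ball $\mathcal H^\beta(M)$ is defined in Appendix A, and $\beta\ge1$ throughout. We allow two kinds of loss.

- **Classification.** $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. Each $\mathcal L(\cdot,y)$ is locally Lipschitz, and is $C^\infty$ in statements with $\beta>1$.
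- **Regression.** $k=1$, $\mathcal Y=[0,1]$, and $\mathcal L(v,y)=\varphi(|v-y|)$ with $\varphi$ non-decreasing and locally Lipschitz.

We call cross-entropy and squared loss the *standard losses*. They are the two used in the experiments of [9].

Let $\Lambda(W)$ be the set of networks of size $W$ that map all of $\mathcal X\times\mathcal Y$ into $K$. Put
$$\mathcal L(f,\lambda)=\mathcal L\big(f(x+\lambda(x,y)),y\big),\qquad \mathcal L^*(f)=\max_{u\in K}\mathcal L(f(x+u),y).$$
The *regret* of an attack is $\Delta(f,\lambda)=\mathcal L^*(f)-\mathcal L(f,\lambda)\ge0$. These three quantities are functions of $\mathcal Z$. The *adversarial risk* is $R(f)=\mathbb E\mathcal L^*(f)$. Our exponents are
$$q=\begin{cases}\min(p,2),&p<\infty,\\1,&p=\infty,\end{cases}\qquad\qquad r=r_\beta=\frac1\beta+\frac{D-1}{\max(\beta,q)}.$$
Thus $D/(2\beta)\le r\le D/\beta$, and $r=D/\beta$ when $\beta\ge q$.

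We write $a\prec b$ for $a\le Cb$, and $a\asymp b$ for $a\prec b\prec a$. The notation $\tilde O$ also hides fixed powers of the logarithms of $n$, the network sizes and the inverse accuracy. Constants, including $c_0$, may depend on $D,k,p,\delta,\beta,M$, the loss, and constants in the hypotheses. We take $n$ and $W$ larger than a constant and $\epsilon$ smaller than a constant.

## 2 Best adversarial attack

For a continuous $F:\mathbb R^D\to\mathbb R$, let
$$V_t(x)=V^F_t(x)=\max_{\|u\|\le t}F(x+u).$$
The *profiles* of a model $f$ are the functions $F_j=\mathcal L(f(\cdot),j)$ in classification, and $\pm f$ in regression. In the two cases, respectively,
$$\mathcal L^*(f)=V_\delta^{F_y}(x),\qquad \mathcal L^*(f)=\varphi\big(\max\{V^f_\delta(x)-y,\ V^{-f}_\delta(x)+y\}\big).\tag{2}$$
If $f\in\mathcal H^\beta(M)$, its profiles lie in $\mathcal H^\beta(C)$. It therefore suffices to attack one scalar function $F$. Proofs not given in the main text are in Appendix C.

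### 2.1 Attacks on linear models

The exponent $q$ already appears for linear $F$.

**Lemma 2.1.** There are a Euclidean unit vector $\nu$ and a point $u_0\in K$ such that
$$\operatorname{gap}(u):=\langle\nu,u_0-u\rangle\ge c|u-u_0|^q\qquad\text{for all }u\in K.$$

So the $\epsilon$-optimal attacks on $\langle\nu,\cdot\rangle$ form a cap of radius $O(\epsilon^{1/q})$. The next result shows that, for any $F$, resolution $\epsilon^{1/q}$ suffices in $D-1$ of the $D$ directions.

### 2.2 Portal-based attack

We route every perturbation through one of a small set of points, called portals. Portals on axis-parallel hyperplanes go back to Arora [1]. The Euclidean count $\epsilon^{-(D-1)/2}$ is familiar from Steiner spanners [13].

**Theorem 2.2.** There is a set $\Pi\subset\Omega$ of $O(\epsilon^{-(D-1)/q})$ points with the following property. Whenever $x\in\mathcal X$ and $\|z-x\|\le\delta$, some $w\in\Pi$ satisfies
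$$\|x-w\|+\|w-z\|\le\max\{\delta/2,\ \|z-x\|+\epsilon\}.$$

Consequently, for every continuous $F$,
$$V_{\delta-\epsilon}(x)\le\max_{w\in\Pi,\ \|x-w\|\le\delta}V_{\delta-\|x-w\|}(w)\le V_\delta(x).$$
At a portal, the only remaining variable is the unspent budget. This one-parameter problem has a short description.

**Lemma 2.3.** Let $1\le\beta\le2$ and let $F:\mathbb R^D\to[-M,M]$ be continuous. If $\beta>1$, assume $F\in\mathcal H^\beta(M)$. For each $w$, one can partition $[0,\delta]$ into $O(\epsilon^{-1/\beta})$ intervals $I$. On each there are affine maps $z_{w,I}$ and $v_{w,I}$, with slopes $O(1)$, such that for $t\in I$,
$$\|z_{w,I}(t)-w\|\le t,\qquad |F(z_{w,I}(t))-v_{w,I}(t)|+|V_t(w)-v_{w,I}(t)|\prec\epsilon.$$
For $\beta=1$ both maps are constant.

### 2.3 Discretization of the best attack

Let $\epsilon=2^{-m}$ and $\Gamma=\mathcal X\cap\epsilon\mathbb Z^D$. For $\beta\le q$ we use portals. For $\beta>q$ we maximize local Taylor polynomials.

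**Theorem 2.4.** Let $F:\mathbb R^D\to[-M,M]$ be continuous. If $\beta>1$, assume $F\in\mathcal H^\beta(M)$. There is a Boolean circuit with $\tilde O(\epsilon^{-r})$ gates and depth $m^{O(1)}$ that does the following. On input $\bar x\in\Gamma$, it outputs the binary digits of a number $v\in\epsilon\mathbb Z$, and further bits that determine a point $z$ through a fixed linear map with bounded coefficients. They satisfy
$$\|z-\bar x\|\le\delta-D\epsilon,\qquad F(z)\ge V_{\delta-C\epsilon}(\bar x)-C\epsilon,\qquad |v-F(z)|\le C\epsilon.\tag{3}$$

## 3 The ideal attack and its approximation

We say that $x$ has *dimension at most $d$*, where $d>0$, if its support can be covered by $O(t^{-d})$ balls of radius $t$ for all $t\le1$. This holds for $d=D$, and for every $d$ above the Minkowski dimension of the support.

**Theorem 3.1.**

(a) For every $f\in\mathcal H^\beta(M)$ and every distribution $P$,
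$$\inf_{\lambda\in\Lambda(W)}\mathbb E\Delta(f,\lambda)=\tilde O(W^{-1/r}).$$
If $x$ has dimension at most $d$, then $r$ may be replaced by $\min(d,r)$.

(b) If $x$ has a bounded density, the same infimum is $\tilde O(W^{-1/r_1})$, uniformly over all models $f$.

(c) Take a standard loss, $x$ uniform, and a suitable constant $y$. For every $W$, some $f\in\mathcal H^\beta(1)$ satisfies
$$\inf_{\lambda\in\Lambda(W)}\mathbb E\Delta(f,\lambda)\ge c\,W^{-1/r}/\log^CW.$$

For example, under a bounded density, an $\ell_2$ attacker with $\tilde O(\epsilon^{-(D+1)/2})$ parameters can be $\epsilon$-optimal against any given model. For $\ell_1$ and $\ell_\infty$ the corresponding size is $\tilde O(\epsilon^{-D})$. Neither exponent can be lowered, even for Lipschitz models.

**Corollary 3.2.** $\log\mathcal N\big(\epsilon,\{\mathcal L^*(f):f\in\mathcal H^\beta(M)\}\big)=\tilde O(\epsilon^{-r})$.

*Proof.* The profiles are Lipschitz. Hence (3) gives $|v-V_\delta(x)|\prec\epsilon$ when $\bar x=\epsilon\lfloor x/\epsilon\rfloor$. By (2), two models with the same circuits have adversarial losses within $C\epsilon$ of each other. There are at most $\exp(CS\log S)$ circuits with $S$ gates. ∎

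## 4 Convergence of adversarial training

Let $\mathbb E_n$ be the average over an i.i.d. sample of size $n$, and let $\mathcal C_n$ be a class of models. We use the estimators of [9]. For a tolerance $\eta\ge0$, they are any $\hat\lambda^f\in\Lambda(W)$ and $\hat f\in\mathcal C_n$ such that
$$\mathbb E_n\mathcal L(f,\hat\lambda^f)\ge\sup_{\lambda\in\Lambda(W)}\mathbb E_n\mathcal L(f,\lambda)-\eta\qquad(f\in\mathcal C_n),\tag{4}$$
$$\mathbb E_n\mathcal L(\hat f,\hat\lambda^{\hat f})\le\inf_{f\in\mathcal C_n}\mathbb E_n\mathcal L(f,\hat\lambda^f)+\eta.\tag{5}$$

### Convergence rate

**Theorem 4.1 (Adversarial training rates).** Take a standard loss and any distribution $P$. Let $\mathcal C\subset\mathcal H^\beta(M)$ be convex, and let $f^*$ minimize $R$ over $\mathcal C$. Let $\mathcal C_n$ be within Hausdorff distance $\tau$ of $\mathcal C$. With probability at least $1-2/n$,
$$R(\hat f)-R(f^*)\le\tilde O\big(n^{-2/(2+r)}+n^{-1/r}+W^{-1/r}+\tau+\eta\big),\tag{6}$$
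$$\sup_{f\in\mathcal C_n}\mathbb E\Delta(f,\hat\lambda^f)\le\tilde O\big(W^{-1/r}+W/n+n^{-\beta/D}+\tau+\eta\big).\tag{7}$$

One may take for $\mathcal C_n$ the networks of size $\tilde O(\tau^{-D/\beta})$ that lie within $\tau$ of $\mathcal C$. Networks of this size approximate every member of $\mathcal H^\beta(M)$ to uniform accuracy $\tau$ [20, Theorem 5].

Suppose $\tau$ and $\eta$ are negligible. If $r\le2$ and $W\ge n^{2r/(2+r)}$, the defender's rate is $n^{-2/(2+r)}$. For $\beta\ge q$ this is the classical rate $n^{-2\beta/(2\beta+D)}$, and for $\beta<q$ it is faster. For $\beta\ge q$ and any $D$, the single choice $W\asymp n^{D/(\beta+D)}$ gives both players the rate $n^{-\beta/(\beta+D)}$.

The next theorem treats defenders that need not be close to a Hölder class. It keeps A2 in the form in which [9] uses it, with $\bar r$ in the role of $\bar d^*/\bar\omega^*$.

**Theorem 4.2 (Ordinary network defenders).** Take any loss from Section 1.2. Let $\bar r>0$ and $\epsilon_n=n^{-2/(2+\bar r)}$, and let $\mathcal C_n$ be a set of networks of size $\bar W\asymp n\epsilon_n$. Let $f^*$ be a model, put $g_f=\mathcal L^*(f)-\mathcal L^*(f^*)$, and assume
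$$\mathbb Vg_f\prec\mathbb Eg_f\quad(f\in\mathcal C_n),\qquad\inf_{f\in\mathcal C_n}\mathbb Eg_f=\tilde O(\epsilon_n).$$
Assume also one of the following:

(a) $\mathcal C_n\subset\mathcal H^1(M)$ and $x$ has dimension at most $d$. Set $s=\min(d,r_1)$.

(b) $x$ has a bounded density. Set $s=r_1$.

Then, with probability at least $1-3/n$,
$$R(\hat f)-R(f^*)=\tilde O(\epsilon_n+W^{-1/s}+\eta),$$
$$\sup_{f\in\mathcal C_n}\mathbb E\Delta(f,\hat\lambda^f)=\tilde O(\epsilon_n+W^{-1/s}+W/n+\eta).$$

The Lipschitz condition in (a) plays the role of A1. Case (b) needs no Lipschitz bound on the defender.

The term $W/n$ reflects overfitting by the attacker. The ideal attack is optimal at every point, so it is unchanged if we add artificial data to the attacker's objective.

**Corollary 4.3.** Suppose $P$ has a bounded density with respect to the uniform law $U$ on $\mathcal X\times\mathcal Y$. Replace $\mathbb E_n$ by $\mathbb E_n+\mathbb E_U$ in (4) only. Then Theorems 4.1 and 4.2(b) hold without the terms $W/n$ and $n^{-\beta/D}$. In particular, in Theorem 4.2(b), both errors are $\tilde O(n^{-2/(2+\bar r)})$ once $W\ge\epsilon_n^{-r_1}$ and $\eta\le\epsilon_n$.

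**Remark (Comparison with A3).** Condition A3 of [9] includes
$$\mathbb E\Delta(f,\lambda)\prec\|\lambda-\lambda^f\|^2_{\tilde{\mathcal X}}+\mathbb P(x\notin\tilde{\mathcal X})^{2\omega^*}$$
for all subsets $\tilde{\mathcal X}$ of the support. Here $\lambda^f$ is the ideal attack and the norm is the supremum over $\tilde{\mathcal X}$.

Suppose this holds with one constant for all piece-wise Hölder attacks, and that $x$ has no atoms. Take $\lambda=0$ on a cube $Q$ and $\lambda=\lambda^f$ elsewhere. Then $\mathbb E[\Delta(f,0)\mathbf 1_Q]\prec\mathbb P(Q)^{2\omega^*}$. If $\omega^*>1/2$, summing over finer and finer partitions gives $\mathbb E\Delta(f,0)=0$, so attacking gains nothing.

Outside this degenerate case, $d^*/\omega^*\ge2d^*$, and (1) is no faster than $n^{-1/(1+d^*)}$. Theorem 4.2(a) with $W\asymp n^{s/(1+s)}$ replaces $d^*/\omega^*$ by $2s\le2d$ in both conclusions, with no condition on the attack.

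### Lower bounds

**Theorem 4.4.** Take a standard loss.

(a) Let $x$ be uniform, $y$ a suitable constant, $W\le n$ and $\eta>0$. For every sample, there are $f\in\mathcal H^\beta(1)$ and $\hat\lambda^f$ satisfying (4) such that
$$\mathbb E\Delta(f,\hat\lambda^f)\ge c\big(W^{-1/r}+W/n+n^{-\beta/D}\big)/\log^Cn.$$

(b) For every $W$ there are a distribution $P$ and a convex class $\mathcal C=\mathcal C_n\subset\mathcal H^\beta(1)$ with the following property. If $\eta\to0$, then almost surely all solutions of (4)–(5) satisfy
$$\liminf_{n\to\infty}\big(R(\hat f)-R(f^*)\big)\ge c\,W^{-1/r}/\log^CW.$$

(c) For squared loss, $p\in\{1,\infty\}$, $\delta<1/2$ and $\mathcal C=\mathcal H^\beta(M)$, every estimator has expected excess adversarial risk at least $c\,n^{-2\beta/(2\beta+D)}$ under some $P$.

## 5 Discussion and conclusion

### Limitations

Our networks have polylogarithmic depth, whereas [9] uses constant depth. Our regression results concern bounded scalar responses. Constants can grow rapidly with $D$. As in [9], we study approximate solutions of the empirical game, not an algorithm for finding them. We have not shown that the $n$-dependent terms of (6) are optimal when $1<p<\infty$ or $r>2$.

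### Conclusion

Regularity of the ideal attack is not needed for the two-network game to converge. The required size of the attacker is governed by one exponent $r$, determined by the smoothness of the model and the geometry of the perturbation ball. Up to logarithms, an attacker of size $\epsilon^{-r}$ costs the defender at most $\epsilon$ in adversarial risk, and a smaller one can cost more even with unlimited data.

## Appendix A: Additional definitions

**Hölder ball.** Write $\beta=j+\alpha$ with $j$ an integer and $\alpha\in(0,1]$. A function on $\mathbb R^D$ lies in $\mathcal H^\beta(M)$ if its partial derivatives of orders $0,\dots,j$ are bounded by $M$, and those of order $j$ are $\alpha$-Hölder with constant $M$. For vector-valued maps this is required of each coordinate.

**Covering number.** $\mathcal N(t,\mathcal G)$ is the least size of a subset of $\mathcal G$ that comes within uniform distance $t$ of every member.

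**Circuit.** A Boolean circuit consists of NOT gates and two-input AND gates, with unrestricted fan-out. Constants may be hard-wired.

**Bump.** We fix a smooth $\phi:\mathbb R^D\to[0,1]$, supported in the open Euclidean unit ball, with $\phi(z)=1$ for $|z|\le1/2$.

## Appendix B: Supporting results

We use three known facts.

**(F1) Smoothness of $\ell_p$** (see [2]; for $q=1$ it is the triangle inequality). For $a\ne0$,
$$\|a+e\|+\|a-e\|\le2\|a\|+C_p\|e\|^q/\|a\|^{q-1}.$$

**(F2) Entropy.** On a fixed cube and for $t\le1$, $\log\mathcal N(t,\mathcal H^\beta(M))\prec t^{-D/\beta}$ [12]. Any set of networks of size $W$ has $\log\mathcal N(t,\cdot)\prec W\log^CW\,\log(2/t)$ [20, Lemma 5].

**(F3) Computation.** For a fixed number of variables, one can decide whether a Boolean combination of rational polynomial inequalities has a real solution in time polynomial in the formula length and the degrees [19, Theorem 1.1]. Arithmetic, $\exp$ and $\log$ can be evaluated to $m$ digits in time $m^{O(1)}$ [6]. A polynomial-time computation has polynomial-size circuits.

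The first lemma below is an integrated form of Kneser's inequality for parallel sets [11]. Related bounds were applied to adversarial risk in [10].

**Lemma B.1.** If $F$ is continuous, $|F|\le M$ and $0<s<\delta$, then $\int_{\mathcal X}(V_\delta-V_s)\,dx\prec\delta-s$.

The next two lemmas adapt standard arguments on exp-concavity [8] and chaining [4].

**Lemma B.2.** In the setting of Theorem 4.1, $g_f=\mathcal L^*(f)-\mathcal L^*(f^*)$ satisfies $\mathbb Eg_f^2\prec\mathbb Eg_f$ for all $f\in\mathcal C$.

**Lemma B.3.** Suppose $|g|\prec1$ and $\mathbb Vg\prec\mathbb Eg$ on $\mathcal G$. Suppose also that $\log\mathcal N(t,\mathcal G)=\tilde O(t^{-a}+S)$ for $1/(2n)\le t\le1$, where $a>0$ and $S\ge1$. With probability at least $1-1/n$, all $g\in\mathcal G$ satisfy
$$|\mathbb Eg-\mathbb E_ng|\le\tfrac12\mathbb Eg+\tilde O(\gamma),\qquad\gamma=n^{-2/(2+a)}+n^{-1/a}+S/n.$$
If the term $t^{-a}$ is absent, one may take $\gamma=S/n$.

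**Lemma B.4 (Hard profiles).** There is $c>0$ such that the following holds. Let $\Lambda$ be any class of measurable maps $\mathcal X\to K$ with $\log\mathcal N(c\epsilon,\Lambda)\le c\epsilon^{-r}$. Then there are $0<a\prec1$ and $\psi$, with $|\psi|\le1$ and $\epsilon\psi\in\mathcal H^\beta(C)$, such that
$$F_t=a\langle\nu,\cdot\rangle+t\epsilon\psi,\qquad \mu(x)=F_0(x+u_0)$$
have these properties:

- **(H1)** $\int_{\mathcal X}\psi(x+u_0)\,dx=0$.
- **(H2)** $\int_{\mathcal X}(V^{F_t}_\delta-\mu)\,dx\ge\epsilon(t/4-1/32)$ for $0\le t\le1$.
- **(H3)** For each $\lambda\in\Lambda$, there is a function $s_\lambda$ with $F_1(x+\lambda(x))-\mu(x)\le s_\lambda(x)$, $|s_\lambda|\le2\epsilon$ and $\int_{\mathcal X}s_\lambda\le\epsilon/32$.

## Appendix C: Proofs

### Proof of Lemma 2.1

For $p\le2$, take $\nu=e_1$ and $u_0=\delta e_1$. Then
$$\sum_{i\ge2}|u_i|^p\le\delta^p-|u_1|^p\le p\operatorname{gap}(u),\qquad |u_1-\delta|^p\le2\operatorname{gap}(u).$$

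For $p>2$, take $\nu=D^{-1/2}(1,\dots,1)$ and $u_0=(b,\dots,b)$ with $b=\delta D^{-1/p}$. If $p=\infty$, then $\operatorname{gap}(u)=D^{-1/2}\|u-u_0\|_1$. If $p<\infty$, the function $|t|^p$ is strictly convex with positive second derivative at $b$. Hence
$$|t|^p\ge b^p+pb^{p-1}(t-b)+c(t-b)^2\qquad(|t|\le1).$$
Sum this over the coordinates of $u$. ∎

### Proof of Theorem 2.2

Let $b=\delta/(16D)$ and $\rho=c\epsilon^{1/q}\le\delta/16$. Let $\Pi$ be a $\rho$-net, in $\|\cdot\|$, of the points of $\Omega$ with some coordinate in $b\mathbb Z$. These points lie on $O(1)$ hyperplanes, so $O(\rho^{-(D-1)})$ portals suffice.

Put $a=z-x$. If $\|a\|\le\delta/4$, choose $w$ within $b+\rho\le\delta/8$ of $x$. The path through $w$ has length at most $\delta/2$.

Otherwise some $|a_i|>\delta/(4D)$, so the middle half of the segment $[x,z]$ meets one of the hyperplanes. Hence some portal has the form $w=x+\theta a+e$, with $\theta\in[1/4,3/4]$ and $\|e\|\le\rho$. By the triangle inequality and (F1),
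$$\|\theta a+e\|+\|(1-\theta)a-e\|\le\|a/4+e\|+\|a/4-e\|+\|a\|/2\le\|a\|+C\rho^q.$$
Choose $c$ so that $C\rho^q\le\epsilon$. ∎

### Proof of Lemma 2.3

The function $G(t)=V_t(w)$ is continuous, bounded and non-decreasing.

For $\beta=1$, use the non-empty sets $\{t:j\epsilon\le G(t)<(j+1)\epsilon\}$. These are $O(1/\epsilon)$ intervals, each containing its left endpoint $s$. Take $v_{w,I}=G(s)$, and let $z_{w,I}$ be a point attaining $G(s)$.

Now let $1<\beta\le2$. For $\|b\|\le1$ put $G_b(t)=F(w+tb)$, so that $G=\max_bG_b$. For some constant $A$,
$$|G_b'|\le A,\qquad|G_b(t)-G_b(s)-G_b'(s)(t-s)|\le A|t-s|^\beta.$$
For each $s$ choose a maximizer $b_s$, and put $a(s)=G'_{b_s}(s)$. Then
$$G(t)\ge G(s)+a(s)(t-s)-A|t-s|^\beta\qquad(s,t\in[0,\delta]).\tag{8}$$
Adding (8) to its version with $s$ and $t$ exchanged gives $a(t)-a(s)\ge-2A(t-s)^{\beta-1}$ for $s<t$.

Choose $h\asymp\epsilon^{1/\beta}$ with $\delta/h$ an integer, and put
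$$N_j=\Big\lceil\frac{a((j+1)h)-a(jh)}{Ah^{\beta-1}}\Big\rceil+4\ge2.$$
On $[jh,(j+1)h]$, the function $a$ lies between $a(jh)-2Ah^{\beta-1}$ and $a((j+1)h)+2Ah^{\beta-1}$. Its oscillation there is therefore at most $N_jAh^{\beta-1}$. Cut this interval into $N_j$ equal parts. By telescoping, the total number of parts is at most $2h^{1-\beta}+5\delta/h\prec1/h$.

On a part with left endpoint $s$, set
$$z_{w,I}(t)=w+tb_s,\qquad v_{w,I}(t)=G(s)+a(s)(t-s).$$
Then $|F(z_{w,I}(t))-v_{w,I}(t)|\le Ah^\beta$, and hence $G(t)\ge v_{w,I}(t)-Ah^\beta$. The exchanged form of (8) gives
$$G(t)\le v_{w,I}(t)+(a(t)-a(s))(t-s)+Ah^\beta\le v_{w,I}(t)+2Ah^\beta.\qquad∎$$

### Proof of Theorem 2.4

Put $\delta_1=\delta-(D+2)\epsilon$. We build $O(\epsilon^{-r})$ parallel subcircuits, each of size $m^{O(1)}$. Each one either abstains or proposes a point and a score. A binary tournament selects the highest score. This gives the stated size and depth.

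To obtain (3), it suffices to check two things:

- every proposed point is within $\delta_1+2\epsilon$ of $\bar x$, and its score is within $C\epsilon$ of its $F$-value;
- some score is at least $V_{\delta_1-2\epsilon}(\bar x)-C\epsilon$.

**Case $\beta\le q$.** Use one subcircuit for each pair $(w,I)$ from Theorem 2.2 and Lemma 2.3. There are $O(\epsilon^{-(D-1)/q-1/\beta})$ pairs. By (F3), we can compute $t_w\in\epsilon\mathbb Z$ within $\epsilon$ of $\delta_1-\|\bar x-w\|$. The test $t_w\in I$ consists of two integer comparisons. If it fails, the subcircuit abstains. Otherwise it proposes $z_{w,I}(t_w)$, with score $v_{w,I}(t_w)$ computed to accuracy $\epsilon$.

For $\beta=1$ the point is a constant. We output one indicator bit per pair, marking the winner, so the winning point is exactly a linear function of the output. For $\beta>1$ we output the point in binary, to accuracy $\epsilon$ in norm. This changes its $F$-value by $O(\epsilon)$. In both cases its distance from $\bar x$ is at most
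$$\|\bar x-w\|+t_w+\epsilon\le\delta_1+2\epsilon.$$

Let $z^*$ attain $V_{\delta_1-2\epsilon}(\bar x)$. Some portal satisfies $\|\bar x-w\|+\|w-z^*\|\le\delta_1-\epsilon$. Then $\|w-z^*\|\le t_w\le\delta$, so $V_{t_w}(w)\ge F(z^*)$. This portal supplies the required score.

**Case $\beta>q$.** We first construct a set $\tilde K$ with
$$\{\|u\|\le\delta_1-\epsilon\}\subset\tilde K\subset\{\|u\|\le\delta_1\},$$
defined by rational polynomial inequalities of total length and degree $m^{O(1)}$. For $p=\infty$, take a cube with dyadic side.

For $p<\infty$, approximate $t^p$ on $[0,1]$ within $\epsilon^2$ by a piece-wise polynomial $\pi$. Use zero on $[0,\epsilon^2]$. On each $[2^{-j-1},2^{-j}]$ with $j<2m$, use the binomial series about the midpoint. Its argument is at most $1/3$ in absolute value, so $O(m)$ terms with rounded coefficients suffice. Choose a dyadic $\theta$ with $O(m)$ digits within $\epsilon^2$ of $(\delta_1-\epsilon/2)^p$. For small $\epsilon$, the set
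$$\tilde K=\Big\{u\in[-1,1]^D:\sum_i\pi(|u_i|)\le\theta\Big\}$$
has the required inclusions.

Tile $\Omega$ by $O(\epsilon^{-D/\beta})$ closed dyadic cubes $Q$ of side $\asymp\epsilon^{1/\beta}$. On each, a Taylor polynomial $T_Q$ with $O(m)$-digit coefficients approximates $F$ within $C\epsilon$. The subcircuit for $Q$ abstains if $Q\cap(\bar x+\tilde K)$ is empty. Otherwise it finds, by binary search, the largest $v_Q\in\epsilon\mathbb Z$ for which
$$\{z\in Q\cap(\bar x+\tilde K):T_Q(z)\ge v_Q\}\ne\emptyset.$$
By repeatedly bisecting $Q$, it finds a dyadic point within $\epsilon$ of this set. It proposes that point with score $v_Q$.

This takes $O(m)$ decisions in $D$ real variables, so (F3) gives size $m^{O(1)}$. On the displayed set $v_Q\le T_Q<v_Q+\epsilon$, and $F$ is Lipschitz, so the score is accurate to $C\epsilon$. A cube containing a maximizer for $V_{\delta_1-2\epsilon}(\bar x)$ supplies the required score. ∎

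### Proof of Lemma B.1

Let $B$ be the unit $\ell_p$ ball, let $A$ be finite, and let $s<t$. Assign each point to a nearest point of $A$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its centre. Shrink the part of $A+tB$ in each cell towards its centre by the factor $s/t$. The images are disjoint and lie in $A+sB$. Thus
$$\operatorname{vol}(A+sB)\ge(s/t)^D\operatorname{vol}(A+tB).$$
For compact $A$, apply this to a finite $\gamma$-net of $A$ with $t+\gamma$ in place of $t$, and let $\gamma\to0$.

Now put $A_v=\{z\in\Omega:F(z)\ge v\}$. For $x\in\mathcal X$ and $t\le\delta$, we have $V_t(x)\ge v$ exactly when $x\in A_v+tB$. Hence
$$\int_{\mathcal X}(V_\delta-V_s)\le\int_{-M}^M\big(1-(s/\delta)^D\big)\operatorname{vol}(A_v+\delta B)\,dv\le2MD\,5^D\,\frac{\delta-s}{\delta}.\qquad∎$$

### Proof of Theorem 3.1(a) and (b)

**Reading the input.** We use bit extraction, as in [3], on a randomly shifted grid. Let $\xi$ be uniform on $[0,\epsilon)$ and put $s_i=(x_i+\xi)/\epsilon\in[0,2^{m+1})$. In regression, treat $y$ as one more coordinate. Put
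$$e=\min_i\operatorname{dist}(s_i,\mathbb Z).$$
For every fixed input, $\mathbb P_\xi(e<2\epsilon)\le4(D+1)\epsilon$. A network with $O(m)$ layers computes $e$ exactly: apply $t\mapsto|t-2^j|$ for $j=m,\dots,0$, then $t\mapsto\min(t,1-t)$, and minimize over $i$.

Let $H(t)=\sigma(t/\epsilon+1)-\sigma(t/\epsilon)$. Starting from $t=s_i$, and for $j=m,\dots,0$, compute $b_j=H(t-2^j)$ and replace $t$ by $t-2^jb_j$. If $e>\epsilon$, this gives exactly the digits of $\bar x_i=\epsilon\lfloor s_i\rfloor$. Here $\bar x\in\Gamma$ and $|\bar x_i-x_i|\le\epsilon$. Class labels are integers, and the same recursion reads them exactly.

**Running the circuits.** Apply Theorem 2.4 to every profile. In classification, select the output for the label $y$. In regression, let $v^\pm$ be the scores for $\pm f$, and select according to the larger of $v^+-\bar y$ and $v^-+\bar y$. Selection is done by zeroing the output bits of the other circuits. Call the selected point $z$.

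On bits, AND is $\sigma(a+b-1)$ and NOT is $1-a$. Carrying values between layers multiplies the size by at most the depth. We obtain a network with $\tilde O(\epsilon^{-r})$ parameters, depth $m^{O(1)}$ and weights $\epsilon^{-O(1)}$ that outputs $z$ whenever $e>\epsilon$.

**Feasibility.** Put $g=\sigma(e/\epsilon-1)$ and
$$\lambda_i=\max\{-g,\min\{g,z_i-x_i\}\}.$$
If $e\le\epsilon$, then $\lambda=0$. If $e>\epsilon$, then $z-x\in K$ by (3), and clipping does not increase any coordinate in absolute value. So $\lambda\in K$ everywhere. If $e\ge2\epsilon$, then $g\ge1$ and $\lambda=z-x$.

**Regret.** When $e\ge2\epsilon$, (2) and (3) give
$$\Delta(f,\lambda)\prec\epsilon+\sum_{\text{profiles }F}\big(V^F_\delta(x)-V^F_{\delta-C\epsilon}(x)\big).$$
In (a) the profiles are Lipschitz, so the right side is $O(\epsilon)$. In (b) its expectation is $O(\epsilon)$ by Lemma B.1. The regret is bounded, so the event $e<2\epsilon$ contributes $O(\epsilon)$ after averaging over $\xi$. Some fixed $\xi$ therefore gives $\mathbb E\Delta\prec\epsilon$. Take $\epsilon\asymp(W/\log^CW)^{-1/r}$.

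**Low dimension.** If $x$ has dimension at most $d$, only $O(\epsilon^{-d})$ grid points lie within sup-distance $\epsilon$ of its support. Use a circuit that tests for equality with each of them and returns a stored pair $(z,v)$ satisfying (3). At other grid points it returns $z=\bar x$. The argument above then applies with $d$ in place of $r$. ∎

### Proof of Lemma B.4

Put $h=\epsilon^{1/\beta}$ and $\rho=\epsilon^{1/\max(\beta,q)}$. Then $\epsilon\le\rho^q\le h\le\rho$ and $h\rho^{D-1}=\epsilon^r$.

**A flat disc in $K$.** Let $u_1=(1-C_1\rho^q)u_0$. Since $u_0$ maximizes $\langle\nu,\cdot\rangle$ on $K$, we have $\|u_1-e\|\ge\|u_1\|$ for $e\perp\nu$. By (F1), $\|u_1+e\|\le\|u_1\|+C\|e\|^q$. So, for a large constant $C_1$, the set $K$ contains the disc
$$E=\{u_1+e:e\perp\nu,\ |e|\le3\sqrt D\rho\}.$$
Define $a$ by $a\operatorname{gap}(u_1)=\epsilon/32$. Then $a\asymp\epsilon/\rho^q\le1$.

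**The bumps.** Pack disjoint congruent open boxes of total volume at least $1/2$ into $(\mathcal X+u_0)\cap(\mathcal X+u_1)$. Each has side $2h$ along $\nu$, and side $4\rho$ along each vector of an orthonormal basis of $\nu^\perp$. There are $N\asymp\epsilon^{-r}$ boxes, with centres $z_j$. Let $b$ be one of these basis vectors, and put
$$\phi_j(z)=\phi\Big(\frac{z-z_j-hb}h\Big)-\phi\Big(\frac{z-z_j+hb}h\Big),\qquad\psi=\sum_j\zeta_j\phi_j,\quad\zeta_j=\pm1.$$
The $2N$ bumps have disjoint supports inside the boxes. Thus, for all signs, $|\psi|\le1$, $\epsilon\psi\in\mathcal H^\beta(C)$, and (H1) holds.

**Property (H2).** On $x+E$ we have $F_0=\mu(x)-\epsilon/32$. This disc always contains a point with $\psi\ge0$: if its centre lies in a negative bump, move by $\pm2hb$ into the paired positive bump.

Suppose further that $x+u_1$ lies in box $j$ and that $s=\langle\nu,x+u_1-z_j\rangle$ satisfies $|s|\le h/2$. Then the disc contains $z_j+\zeta_jhb+s\nu$, where $\psi=1$. Such $x$ have total volume at least $1/4$. This proves (H2) for all signs.

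**Property (H3).** Let $K_0=\{u\in K:a\operatorname{gap}(u)\le\epsilon\}$. By Lemma 2.1, $K_0$ has thickness $O(\rho^q)=O(h)$ along $\nu$, and diameter $O(\rho)$. Since $|\psi|\le1$, every attack $\lambda'$ satisfies
$$F_1(x+\lambda'(x))-\mu(x)\le\epsilon\,\psi(x+\lambda'(x))\,\mathbf 1\{\lambda'(x)\in K_0\}.\tag{9}$$
The integral of the right side is $\epsilon\sum_j\zeta_j\alpha_j$, where $\alpha_j$ does not depend on the signs and
$$|\alpha_j|\le\operatorname{vol}(\operatorname{supp}\phi_j-K_0)\prec h\rho^{D-1}\asymp1/N.$$
For independent uniform signs, Hoeffding's inequality gives $\mathbb P(\sum_j\zeta_j\alpha_j>1/64)\le e^{-c'N}$. If $c$ is small, a union bound yields signs for which the sum is at most $1/64$ for every $\lambda'$ in a $c\epsilon$-net of $\Lambda$.

Given $\lambda$, take a nearest net point $\lambda'$, and let $s_\lambda$ be the right side of (9) plus $\epsilon/64$. Since $F_1$ has Lipschitz constant $O(1)$, this proves (H3) for small $c$. ∎

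### Proof of Theorem 3.1(c)

Suppose $F$ has Hölder norm $O(1)$ on a fixed neighbourhood of $\Omega$. Multiply it by a smooth cut-off equal to one on $\Omega$, and put $f=1/2+c_1F$. For small $c_1$, this function lies in $\mathcal H^\beta(1)$ and takes values in $[1/4,3/4]$.

For squared loss use $f$ and $y=0$. For cross-entropy use $(f,0,\dots,0)$ and $y=2$. We call this the *model associated with $F$*. Its loss at $z\in\Omega$ is $\Phi(F(z))$, where $\Phi$ is a fixed smooth function with $\Phi'\asymp1$ on the relevant range.

By (F2), Lemma B.4 applies to $\Lambda(W)$ with $\epsilon=(W\log^CW)^{-1/r}$. By (H2) and (H3), every attack in $\Lambda(W)$ falls short of $V^{F_1}_\delta$ by at least $3\epsilon/16$ on average. The shortfall is non-negative at every point, so the associated model has expected regret at least $c\epsilon$. ∎

### Proof of Lemma B.2

For a standard loss, $e^{-\alpha\mathcal L(\cdot,y)}$ is concave on $[-M,M]^k$ for some $\alpha>0$. This amounts to $\partial_h^2\mathcal L\ge\alpha(\partial_h\mathcal L)^2$ in every direction $h$, which is immediate for squared loss. For cross-entropy, with softmax vector $\pi$,
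$$\partial_h^2\mathcal L=\operatorname{Var}_\pi(h)\ge\pi_y(h_y-\mathbb E_\pi h)^2\ge k^{-1}e^{-2M}(\partial_h\mathcal L)^2.$$

A minimum of concave functions is concave, so $e^{-\alpha\mathcal L^*(f)}$ is concave in $f$. At $\bar f=(f+f^*)/2\in\mathcal C$ this gives
$$g_{\bar f}\le g_f/2-\alpha^{-1}\log\cosh(\alpha g_f/2)\le g_f/2-cg_f^2,$$
since $g_f$ is bounded. Take expectations and use $\mathbb Eg_{\bar f}\ge0$. ∎

### Proof of Lemma B.3

We may assume $\gamma\le1$. By the choice of $\gamma$, there is $\Theta=\tilde O(1)$ with $\Theta\ge\log n$ such that
$$\log\mathcal N(t,\mathcal G)\le H(t):=\Theta n\gamma^2/t^2\qquad(\gamma/2\le t\le\sqrt\gamma).$$
Indeed, $t^{2-a}$ and $St^2$ are monotone, so it suffices to check the endpoints. Note that $H\ge\log n$ on this range.

Put $t_j=2^{-j}\sqrt\gamma$ for $0\le j\le J$, where $t_J\in(\gamma/2,\gamma]$. Then $J\prec\log n$. Let $g_j$ be a nearest point to $g$ in a minimal $t_j$-net. There are at most $e^{2H(t_j)}$ differences $g_j-g_{j-1}$, each bounded by $3t_j$. Apply Hoeffding's inequality to these differences and Bernstein's inequality to the first net. With probability at least $1-1/n$, for all $g$ and $j$,
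$$|(\mathbb E-\mathbb E_n)(g_j-g_{j-1})|\prec\sqrt\Theta\,\gamma,\qquad|(\mathbb E-\mathbb E_n)g_0|\prec\sqrt{\Theta\gamma\,\mathbb Vg_0}+\Theta\gamma.$$
Also $\mathbb Vg_0\prec\mathbb Eg+\gamma$ and $|g-g_J|\le\gamma$. Sum these bounds and use $C\sqrt{\Theta\gamma\,\mathbb Eg}\le\frac12\mathbb Eg+C^2\Theta\gamma$. ∎

### Proof of Theorem 4.1

Put $e_n=\sup_{f\in\mathcal C_n}\mathbb E_n\Delta(f,\hat\lambda^f)$. Since regrets are non-negative, (5) gives
$$\mathbb E_n\mathcal L^*(\hat f)\le\inf_{f\in\mathcal C_n}\mathbb E_n\mathcal L^*(f)+e_n+\eta.\tag{10}$$
Moving a model by $\tau$ changes all losses and regrets by $O(\tau)$. Theorem 3.1(a) holds for every distribution, including the empirical one. Together with (4), it gives, for every sample,
$$e_n=\tilde O(W^{-1/r}+\tau+\eta).\tag{11}$$

**The defender.** Choose $\tilde f\in\mathcal C$ within $\tau+1/n$ of $\hat f$. Compare in (10) with a member of $\mathcal C_n$ within $\tau+1/n$ of $f^*$. This gives
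$$\mathbb E_ng_{\tilde f}\le e_n+\eta+C(\tau+1/n).$$
By Lemma B.2 and Corollary 3.2, Lemma B.3 applies to $\{g_f:f\in\mathcal C\}$ with $a=r$ and $S=1$. Hence
$$\mathbb Eg_{\tilde f}\le2\mathbb E_ng_{\tilde f}+\tilde O(n^{-2/(2+r)}+n^{-1/r}),$$
which proves (6).

**The attacker.** Regrets are bounded and non-negative, so $\mathbb V\Delta\prec\mathbb E\Delta$ automatically. Members of $\mathcal C$ are uniformly Lipschitz. By (F2), the class $\{\Delta(f,\lambda):f\in\mathcal C,\lambda\in\Lambda(W)\}$ therefore has entropy $\tilde O(t^{-D/\beta}+W)$. Lemma B.3 gives
$$\sup_{f\in\mathcal C_n}\mathbb E\Delta(f,\hat\lambda^f)\le2e_n+C\tau+\tilde O\big(n^{-2\beta/(2\beta+D)}+n^{-\beta/D}+W/n\big).$$
Since $r\ge D/(2\beta)$,
$$n^{-2\beta/(2\beta+D)}\le n^{-1/(1+r)}\le\max(W^{-1/r},W/n).$$
This proves (7). ∎

### Proof of Theorem 4.2

We first show that
$$e_n=\tilde O(W^{-1/s}+\epsilon_n+\eta).\tag{12}$$
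In case (a), apply Theorem 3.1(a) with $\beta=1$ to the empirical distribution.

In case (b), take a $1/n$-net of $\mathcal C_n$. Its log-cardinality is $\tilde O(\bar W)$. For each net point $f$, Theorem 3.1(b) provides a non-random $\lambda_f\in\Lambda(W)$ with $\mathbb E\Delta(f,\lambda_f)=\tilde O(W^{-1/s})$. Apply Lemma B.3 to this finite family of regrets. With probability at least $1-1/n$, all net points satisfy
$$\mathbb E_n\Delta(f,\lambda_f)=\tilde O(W^{-1/s}+\epsilon_n).$$
For any other model, use the attack of a nearest net point, at an extra cost of $O(1/n)$. Now (4) gives (12).

The class $\{g_f:f\in\mathcal C_n\}$ has entropy $\tilde O(\bar W)$. Use Lemma B.3 on both sides of (10) to get
$$\mathbb Eg_{\hat f}\le3\inf_{f\in\mathcal C_n}\mathbb Eg_f+2(e_n+\eta)+\tilde O(\epsilon_n).$$
This is the first claim.

The Lipschitz constant of a network of size $\bar W$ is at most the product of its layer norms, so its logarithm is $\tilde O(1)$. By (F2), the class of all regrets over $\mathcal C_n\times\Lambda(W)$ thus has entropy $\tilde O(W+\bar W)$. Lemma B.3 and (12) give the second claim. ∎

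### Proof of Corollary 4.3

The modified attacker minimizes $(\mathbb E_n+\mathbb E_U)\Delta(f,\cdot)$ to within $\eta$. In the setting of Theorem 4.1, apply Theorem 3.1(a) to the average of $U$ and the empirical distribution. In the setting of Theorem 4.2(b), choose the attacks $\lambda_f$ above for $U$. They are also good for $P$, because $P\le CU$.

In the two cases, $(\mathbb E_n+\mathbb E_U)\Delta(f,\hat\lambda^f)$ is therefore bounded by the right side of (11) or (12), uniformly in $f$. Both summands are non-negative. The first controls $e_n$, so the defender's proof is unchanged. The second controls $\mathbb E\Delta(f,\hat\lambda^f)$. ∎

### Proof of Theorem 4.4

**(a)** It suffices to produce each of the three terms separately. Theorem 3.1(c) gives the first.

For the second we may assume $W\ge n^{1/(1+r)}$, since otherwise the first term is larger. Take the model associated with $\langle\nu,\cdot\rangle$. Its ideal attack is the constant $u_0$. Cut $[0,1]$ into $2n$ equal intervals. At least $n$ of their interiors contain no first coordinate of a sample point. Let $\chi$ be a sum of tents of height one on $\lfloor W/(20D)\rfloor$ of these intervals.

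The attack $(1-\chi(x_1))u_0$ has weights $O(n)$, so it lies in $\Lambda(W)$ for large $c_0$. It is ideal at every sample point. Its expected regret is at least $c\int\chi\asymp W/n$.

For the third term, cut $\mathcal X$ into at least $2n$ cubes of side $h\asymp n^{-1/D}$. At least half have no sample point in their interior. Let $z_j$ be their centres, and take the model associated with
$$F=-h^\beta\sum_j\phi\big(2(\cdot-z_j)/h\big).$$
Since $h\le\delta$, we have $V_\delta\equiv0$. The zero attack is ideal on the sample, and its expected regret is at least $ch^\beta$.

**(b)** Take $\epsilon$, $F_t$, $\Phi$ and the constant label from the proof of Theorem 3.1(c). Let $f_t$ be the model associated with $F_t-t\epsilon/8$. The class $\mathcal C=\{f_t:0\le t\le1\}$ is a segment, so it is convex.

Give $x$ the density $c_2/\Phi'(\mu(x))$, where $c_2\asymp1$ is the normalizing constant. For any function $s$ with $|s|\prec\epsilon$, Taylor's formula gives
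$$\mathbb E\Phi(\mu+s)=R(f_0)+c_2\int_{\mathcal X}s\,dx+O(\epsilon^2).$$
Put $R_W(t)=\sup_{\lambda\in\Lambda(W)}\mathbb E\mathcal L(f_t,\lambda)$. Up to errors $O(\epsilon^2)$, we obtain
$$\begin{aligned}
R_W(1)&\le R(f_0)-3c_2\epsilon/32&&\text{by (H3)},\\
R_W(t)&\ge R(f_0)-c_2t\epsilon/8&&\text{by (H1), using the attack }u_0,\\
R(f_t)&\ge R(f_0)+c_2\epsilon(t/8-1/32)&&\text{by (H2)}.
\end{aligned}$$
For small $\epsilon$, every $t\le1/2$ thus has $R_W(t)\ge R_W(1)+c_2\epsilon/64$. Every $t>1/2$ has $R(f_t)\ge R(f_0)+c_2\epsilon/64$.

For fixed $W$, the losses $\mathcal L(f_t,\lambda)$ form a totally bounded class in the uniform norm. Their empirical means therefore converge uniformly, almost surely. So for large $n$, every solution of (4)–(5) has $t>1/2$. Since $R(f^*)\le R(f_0)$, the claim follows.

**(c)** Let $h=n^{-1/(2\beta+D)}$. Pack $\asymp h^{-D}$ disjoint Euclidean balls of radius $h$, with centres $z_j$, into $[\delta,1-\delta]^D$. For signs $\zeta$, let $f_\zeta$ be the model associated with
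$$\langle\nu,\cdot\rangle+c_3h^\beta\sum_j\zeta_j\phi\big((\cdot-z_j)/h\big).$$
The bump term has Lipschitz constant $O(c_3)$, and $q=1$. By Lemma 2.1, for small $c_3$, the maximum of $f_\zeta$ on $x+K$ is attained at $x+u_0$ and the minimum at $x-u_0$.

Let $T$ be uniform on $[\delta,1-\delta]^D$. Given $T$, let $y$ be Bernoulli with mean $f_\zeta(T)$, and put $x=T+(2y-1)u_0\in\mathcal X$. Since $T\in x+K$, every model satisfies $R(f)\ge\mathbb E(f(T)-y)^2$. Equality holds for $f=f_\zeta$. Hence
$$R(f)-R(f_\zeta)\ge\mathbb E\big(f(T)-f_\zeta(T)\big)^2,$$
and in particular $f_\zeta$ minimizes $R$.

Observing $(x,y)$ is equivalent to observing $(T,y)$. If two sign vectors differ in one place, the Kullback–Leibler divergence between their sample laws is $O(nh^{2\beta+D})=O(1)$. The squared $L_2$ distance between their regression functions is $\asymp h^{2\beta+D}$. Assouad's lemma [21, Theorem 2.12] says that, with neighbouring divergences bounded, every estimator misses a constant fraction of the signs in expectation for some $\zeta$. The expected excess risk is therefore at least $c\,h^{-D}h^{2\beta+D}=c\,n^{-2\beta/(2\beta+D)}$. ∎
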